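# A threshold on the number of variables in distance formulations of the quadratic assignment problem on grids

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how far the distance-variable formulation of Gueye and Michelon for the quadratic assignment problem can be strengthened. We consider Manhattan distances on an $r\times s$ grid, where $r\le s$ are powers of two and $n=rs$, with nonnegative flows and no linear costs. Bounding every distance below by 1 gives a worst-case gap smaller than $2s$. We prove that every flow-independent linear formulation with polynomially many constraints and $o(n/\log^{13}n)$ additional variables still has gap $\Omega(s/\log^{11}n)$, even when all the eigenvector cuts of Gueye and Michelon are added. This threshold is sharp up to logarithmic factors, since $O(n\log^3n)$ additional variables reduce the gap to $O(\log^2n)$. We also give new eigenvector cuts that attain gap $O(\log^2n)$, and $O(\log^{3/2}n)$ on square grids, with no additional variables.

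**Keywords** quadratic assignment problem, distance variables, integrality gap, extended formulations, eigenvector cuts.

## 1 Introduction

In the quadratic assignment problem (QAP) of Koopmans and Beckmann [17], $n$ entities are placed on $n$ locations, one per location. Entities $i$ and $j$ exchange a flow $f_{ij}\ge0$, locations $k$ and $l$ are at distance $d_{kl}$, and the binary variable $x_{ik}$ equals 1 when $i$ is placed on $k$. With symmetric distances and no linear costs, the problem is

$$\min\ \sum_{i<j}f_{ij}D_{ij}\quad\text{such that}\quad D_{ij}=\sum_{k,l}d_{kl}x_{ik}x_{jl},\quad x\text{ is a permutation matrix}.$$

Strong lower bounds are usually obtained by linearizing the products $x_{ik}x_{jl}$, which takes on the order of $n^4$ variables. Examples are the reformulation linearization technique [1] and the doubly nonnegative relaxation, recently strengthened by Brixius [7].

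Gueye and Michelon [14], following work on linear arrangement [8], keep only the $O(n^2)$ variables $x$ and $D$. They use $O(n^3)$ valid linear constraints and, on grids, eigenvector cuts derived from a theorem of Mittelmann and Peng [19]. They also state the *rank inequalities*, which bound from below the total distance within a set of entities. As these are exponentially many, they use them only for sets of size three. It is natural to ask whether a better polynomial family of inequalities, perhaps with a few more variables, can replace the missing ones.

We measure a formulation by its *gap*, the worst ratio between the optimal value and the bound of the relaxation. On square grids, the spreading constraints of Even, Naor, Rao, and Schieber [9], which are close relatives of the rank inequalities, give gap $O(\log n)$. This was shown by Rotter and Vygen [20] using tree embeddings [10]. These constraints are also exponentially many. Writing them with one sorting network per entity [11] takes on the order of $n^2\log n$ additional variables. Gupta and Sidiropoulos [15] proved polynomial gaps for this particular relaxation when some entities have prescribed locations.

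General lower bounds for linear formulations, such as those of Kothari, Meka, and Raghavendra [18], count inequalities only. They cannot give a polynomial gap in our setting, because a compact formulation with logarithmic gap exists. The number of variables has to enter the argument.

We prove three results for $r\times s$ grids with $r\le s$ powers of two. The case $r=1$ is linear arrangement.

* Every flow-independent linear formulation with $N\ge n$ constraints and at most $cn/\log^{13}N$ additional variables has gap at least $cs/\log^{11}N$, where $c>0$ is an absolute constant. This remains true when all the eigenvector cuts of [14] are added (Theorem 2). For polynomial $N$, it is within a polylogarithmic factor of the trivial upper bound $2s$.
* An explicit formulation with $O(n\log^3n)$ additional variables and $O(n^3)$ constraints has gap $O(\log^2n)$ (Theorem 1). The best possible gap therefore falls from nearly trivial to polylogarithmic at about $n$ additional variables.
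* Eigenvector cuts taken from different matrices give gap $O(\log^2n)$, and $O(\log^{3/2}n)$ when $r=s$, in the distance variables alone (Theorem 4).

To our knowledge, neither the threshold nor these cuts were known. The two upper bounds concern the number of variables; they do not improve the approximation ratio of [20].

Section 2 defines the formulations and constructs the small one. Section 3 proves two general lemmas, and Section 4 describes a family of feasible points on the grid. Section 5 combines these into the lower bound. Section 6 presents the new cuts. Two calculations are deferred to the appendices.

## 2 Formulations with additional variables

Throughout, $d$ is the Manhattan distance on a grid with $r$ rows and $s$ columns, where $r\le s$ are powers of two and $n=rs\ge2$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We regard $D$ as a symmetric matrix with zero diagonal, and $E$ is a matrix of ones. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $|\cdot|$ for the Euclidean norm of a vector, and $\circ$ for the entrywise product. For a set $T$ with indicator vector $1_T$, let $J_T=1_T1_T^\top$ and $I_T=\operatorname{Diag}(1_T)$.

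Let $\mathcal P$ be the convex hull of the points $(x,D)$ given by assignments. A *formulation with $m$ additional variables and $N$ constraints* is a polyhedron $Q$ of points $(x,D,y)$, $y\in\mathbb R^m$, that is defined by $N$ linear inequalities and whose projection contains $\mathcal P$. It may depend on the grid but not on the flows. We assume nothing about its symmetry, its coefficients, or the time needed to construct it.

Let $OPT(f)$ be the optimal value of the QAP. The gap of $Q$ is the least $g\in[1,\infty]$ such that

$$OPT(f)\le g\sum_{i<j}f_{ij}D_{ij}\qquad\text{for all }f\ge0\text{ and all }(x,D,y)\in Q.$$

The same definition applies to nonpolyhedral relaxations. The constraints $D_{ij}\ge1$ alone have gap less than $2s$. All points of $\mathcal P$ satisfy

$$\tfrac12(r+s-2)E-D\succeq0\tag{1}$$

(see [19] and [3, Corollary 4.2]). This implies $(n-1)E-D\succeq0$, and hence every eigenvector cut of [14].

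Let $\rho(k)=\sqrt k+k/r$. For every location $l$ and every set $Z$ of $k\ge2$ locations,

$$\sum_{l'\in Z}d_{ll'}\ge k\rho(k)/24.\tag{2}$$

Indeed, let $R\ge1$ be the $(\lfloor k/2\rfloor+1)$-th smallest term. The ball of radius $R$ has at most $3R\min(3R,r)$ locations and more than $k/2$. Thus $R\ge\rho(k)/12$, and at least $k/2$ terms are at least $R$.

Both of our upper bounds use the rounding argument of [20], in the following form.

**Lemma 1** *Let $D$ be a metric in which every set $S$ of at least two entities has diameter at least $\rho(|S|)/\lambda$. Then $OPT(f)\le C\lambda\log n\sum_{i<j}f_{ij}D_{ij}$ for all $f\ge0$.*

*Proof.* By [10], there is a random ultrametric $D'\ge D$ with $\mathbb E D'_{ij}\le C\log n\,D_{ij}$ for all $i,j$. Order the entities so that every ball of $D'$ is an interval. Suppose that the ranks of $i$ and $j$ differ by $k$. The ball of radius $D'_{ij}$ around $i$ has more than $k$ entities and $D$-diameter at most $D'_{ij}$. Hence $\rho(k)\le\lambda D'_{ij}$.

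Divide the grid into $r\times r$ squares and concatenate their Hilbert curves. The resulting path visits each aligned dyadic square consecutively, so locations $k$ steps apart on it are at distance at most $C\rho(k)$. Place the entities along this path in their order and take expectations. □

**Theorem 1** *There is a formulation with $O(n\log^3n)$ additional variables, $O(n^3)$ constraints, and gap $O(\log^2n)$.*

*Proof.* Let $n=2^h$, and let $\Lambda$ be the set of integers $\lceil(1+1/h)^a\rceil\le n$, $a=0,1,\dots$. Then $|\Lambda|=O(h^2)$. For an integer $1\le k\le n$, the largest element $k^-\le k$ of $\Lambda$ satisfies $k^-\ge k/(1+1/h)$.

Introduce a variable $y(I,i,k)$ for each dyadic interval $I$ of entities, each $i\in I$, and each $k\in\Lambda$ with $k\le|I|$. We impose $D_{ij}\ge1$, the triangle inequalities, and

$$y(\{i\},i,1)\le0,\qquad y(I,i,k)\le y(I',i,k),\tag{3}$$

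$$y(I,i,(k+l)^-)\le y(I',i,k)+y(I'',j,l)+lD_{ij},\tag{4}$$

$$y(\{1,\dots,n\},i,k)\ge k\rho(k)/24\qquad(k\ge2).\tag{5}$$

Here $I'\ni i$ and $I''\ni j$ are the two halves of $I$, in either order. There are $O(nh^3)$ new variables and $O(n^3+n^2h^4)$ constraints.

Given an assignment, let $y(I,i,k)$ be the least total distance from $i$ to $k$ distinct entities of $I$, with $i$ itself allowed. Then (3) is clear, (4) follows from the triangle inequality, and (5) follows from (2). So the constraints are valid.

Now take any feasible point and a set $S$ of diameter $\delta$. If $|I|=2^a$ and $i\in S\cap I$, there is a $k\in\Lambda$ with

$$(1+1/h)^{-a}|S\cap I|\le k\le|S\cap I|,\qquad y(I,i,k)\le a\delta|S\cap I|.$$

This follows by induction on $a$, using (4) if $S$ meets both halves of $I$ and (3) otherwise. For $a=h$ we have $k\ge|S|/3$. If $|S|\ge4$, then (5) gives $\delta\ge c\rho(|S|)/h$. For $|S|\in\{2,3\}$ the same bound follows from $\delta\ge1$. Lemma 1 concludes the proof. □

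## 3 Polyhedral analysis

Our first lemma eliminates additional variables. If the logarithmic size of the set of admissible $y$ is almost an affine function of the other variables, then $y$ itself can be chosen affinely. The tolerance does not depend on the dimension. We measure size by the largest inscribed ellipsoid, as in [21].

**Lemma 2** *Let $P$ be a polytope, and let $K\subset P\times\mathbb R^m$ be compact and convex. Suppose that every fiber $K_z=\{y:(z,y)\in K\}$, $z\in P$, has nonempty interior. Let $\varphi(z)$ be the natural logarithm of the largest volume of an ellipsoid in $K_z$. Then $\varphi$ is concave. If $\varphi+\ell$ varies by at most $1/300$ on $P$ for some affine function $\ell$, then there is an affine map $y$ with $y(z)\in K_z$ for all $z\in P$.*

*Proof.* Write the largest ellipsoid in $K_z$ as $c_z+B_z\mathbb B$, where $\mathbb B$ is the unit ball and $B_z$ is positive definite. The fiber over a convex combination $\sum\lambda_zz$ contains $\sum\lambda_zc_z+(\sum\lambda_zB_z)\mathbb B$. Since $\ln\det$ is concave, so is $\varphi$.

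Suppose that no such affine map exists, and let $z$ range over the vertices of $P$. The subspace of tuples $(y(z))_z$ with $y$ affine is then disjoint from $\prod_zK_z$. Separation gives vectors $w_z\in\mathbb R^m$ with

$$\sum_zw_z=0,\qquad\sum_zw_zz^\top=0,\qquad\sum_z\big(\langle w_z,c_z\rangle+|B_zw_z|\big)<0.\tag{6}$$

Scale them so that the numbers $\lambda_z=|B_zw_z|$ sum to 1. Then $\sum_z\langle w_z,c_z\rangle<-1$. Let $\bar z=\sum_z\lambda_zz$. Change affine coordinates in $\mathbb R^m$ so that the largest ellipsoid in $K_{\bar z}$ is $\mathbb B$. With the $w_z$ transformed as linear forms, this preserves (6) and the $\lambda_z$.

Now $\ln\det B_z=\varphi(z)-\varphi(\bar z)$, so the hypothesis gives

$$\sum_z\lambda_z\operatorname{tr}B_z\ge m+\sum_z\lambda_z\ln\det B_z\ge m-\tfrac1{300}.\tag{7}$$

At the midpoint of $z$ and $\bar z$, it gives $\ln\det\frac{I+B_z}2-\frac12\ln\det B_z\le\frac1{300}$. The eigenvalues $b$ of $B_z$ therefore satisfy

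$$\sum_b\frac{(b-1)^2}{4b}\le\prod_b\Big(1+\frac{(b-1)^2}{4b}\Big)-1\le e^{1/150}-1\le\frac1{149}.$$

Each $b$ is thus at most 2, and $\|B_z-I\|_F^2\le8/149<1/16$. In particular, $|w_z|\le\frac43\lambda_z$.

By John's theorem [4], there are unit vectors $v_i$ and weights $\gamma_i>0$ such that $\sum\gamma_iv_i=0$, $\sum\gamma_iv_iv_i^\top=I$, and $\langle v_i,y\rangle\le1$ on $K_{\bar z}$. Note that $\sum\gamma_i=m$. Define

$$y_i=\sum_z\big(\lambda_z-\tfrac34\langle w_z,v_i\rangle\big)(c_z+B_zv_i).$$

The coefficients are nonnegative. By (6), they sum to 1 and have barycenter $\bar z$, so $y_i\in K_{\bar z}$. Consequently

$$m\ge\sum_i\gamma_i\langle v_i,y_i\rangle=\sum_z\lambda_z\operatorname{tr}B_z-\tfrac34\sum_z\langle w_z,c_z\rangle-\tfrac34\sum_z\sum_i\gamma_i\langle w_z,v_i\rangle\,v_i^\top(B_z-I)v_i.$$

By the Cauchy–Schwarz inequality, the last inner sum is at most $|w_z|\,\|B_z-I\|_F\le\lambda_z/3$. With (7) we obtain $m\ge m-\frac1{300}+\frac34-\frac14$, a contradiction. □

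The second lemma shows that a linear inequality can rarely exclude a large random set without also excluding a small set with weak correlations around it.

Let $t\ge2$ be an integer, let $A$ be a set with $|A|\le2^t$, let $0<p\le1/2$, and let $q=p/(1-p)$. Let $u_j$, $j\in A$, be independent, equal to $1$ with probability $p$ and to $-q$ otherwise. Then $\mathbb Eu_j=0$ and $u_j^2=(1-q)u_j+q$. Put $S=\{j:u_j=1\}$, and define the matrix $X(u)$ by

$$X(u)_{ij}=u_iu_j\quad(i\ne j),\qquad X(u)_{jj}=u_j.$$

Let $\mathcal X$ be the set of matrices $X=\mathbb E[X(u)\mid\mathcal B]$, where $\mathcal B$ is a nonempty event, for which some set $T$ satisfies

$$|T|\le t,\qquad T\subset S\text{ on }\mathcal B,\qquad\|X-J_T\|_F\le C_1t^{3/2}\sqrt p.\tag{8}$$

Here $C_1$ is the absolute constant from Appendix A. The set $\mathcal X$ is finite and contains $0$.

**Lemma 3** *If an affine function $g$ is nonnegative on $\mathcal X$, then $\Pr[g(X(u))<0]<2^{-t}$.*

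*Proof.* Suppose that the event $\mathcal B_0=\{g(X(u))<0\}$ has probability at least $2^{-t}$. We fix a maximal set of coordinates, in the manner of [13,18]. Choose $T$ to maximize $2^{-|T|}\Pr[\mathcal B_0\mid T\subset S]$, and let $\mathcal B=\mathcal B_0\cap\{T\subset S\}$. Comparing $T$ with $\emptyset$ and with $T\cup\{j\}$ gives

$$|T|\le t,\qquad\Pr[\mathcal B\mid T\subset S]\ge2^{-t},\qquad\Pr[j\in S\mid\mathcal B]\le2p\quad(j\notin T).\tag{9}$$

In Appendix A, we show that (9) implies the norm bound in (8). Hence $X=\mathbb E[X(u)\mid\mathcal B]$ belongs to $\mathcal X$. But $g(X)<0$, a contradiction. □

## 4 The Manhattan distance matrix

We now describe a large family of points of $\mathcal P$. Let $t\ge2$ be an integer with $s\ge400t$. Call the first $\nu=\lfloor n/(400t)\rfloor$ entities *active* and the others *passive*.

Let $b$ be the power of two with $t\le b<2t$, and divide each row of the grid into *slots* of $b$ consecutive locations. Two distinct locations of a slot have mean distance $d^*=(b+1)/3\le t$. Two independent uniform locations of the grid have mean distance

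$$\bar d=\frac{r^2-1}{3r}+\frac{s^2-1}{3s}.$$

We have $d^*<\bar d\le\min\{2s/3,\ (r+s-2)/2\}$.

To a symmetric $\nu\times\nu$ matrix $G$ we associate a point $z(G)=(x,D)$. We set $x_{ik}=1/n$ for all $i,k$, and

$$D_{ij}=\bar d-(\bar d-d^*)G_{ij}\qquad\text{for active }i\ne j.$$

The other entries are determined by requiring that $D$ be invariant under permutations of the passive entities and that all its row sums equal $n\bar d$. The map $z$ is affine and ignores the diagonal of $G$.

A *pattern* is a pair $(\mathcal C,\Gamma)$. Here $\mathcal C$ is a family of disjoint nonempty sets of at most $t$ active entities each, called *clusters*. The matrix $\Gamma$ is symmetric of order $\nu$, has $\|\Gamma\|\le1/100$, and satisfies

$$\Gamma_{ij}=0,\qquad\Gamma_{il}=\Gamma_{jl}\qquad(T\in\mathcal C,\ i,j\in T,\ i\ne j,\ l\notin T).\tag{10}$$

The *matrix* of the pattern is $G=\Gamma+\sum_{T\in\mathcal C}J_T$.

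**Lemma 4** *If $G$ is the matrix of a pattern, then $z(G)\in\mathcal P$.*

*Proof.* Partition the active entities into groups, namely the clusters and the remaining singletons. Each group receives an unbiased random sign, which sends it to the left or the right half of the grid. Each half has $a=n/(2b)\ge100\nu$ slots. Give the groups distinct uniformly random slots in their halves, and place each group uniformly at random in its slot. Place the passive entities uniformly at random on the remaining locations.

Every entity has a uniform location, so the expected row sums of $D$ equal $n\bar d$. The passive entities are interchangeable, and two entities of one cluster have expected distance $d^*$. It remains to choose the correlations $\Theta_{ij}$ of the signs, where we index groups by representatives.

Let $d_0$ and $d_1$ be the mean distances of two independent uniform locations in the same half and in opposite halves, respectively. Then $\bar d=(d_0+d_1)/2$ and $d_1-d_0\ge s/2-s/6=s/3$. Conditioning on distinct slots changes $d_0$ by at most $2s/a$. Entities of different groups thus have expected distance $\bar d+\alpha-\omega\Theta_{ij}$, for constants $|\alpha|\le s/a$ and $\omega\ge s/6-s/a\ge s/7$. We therefore need

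$$\Theta_{ij}=\big(\alpha+(\bar d-d^*)\Gamma_{ij}\big)/\omega\qquad(i\ne j).$$

With zero diagonal, this matrix has norm at most $7\nu/a+\frac{14}3\cdot\frac2{100}<\frac14$.

Let $\Sigma_{ij}=\sin(\pi\Theta_{ij}/2)$. Since $\|Y\circ Y'\|\le\|Y\|\|Y'\|$ for all matrices [5], the sine series gives $\|\Sigma\|\le\sinh(\pi/8)<1$. Take the signs of a centered Gaussian vector with covariance $I+\Sigma$. By the formula underlying hyperplane rounding [12], their correlations are $\frac2\pi\arcsin\Sigma_{ij}=\Theta_{ij}$. The mean of this random assignment is $z(G)$. □

**Lemma 5** *If $G$ agrees off the diagonal with a positive semidefinite matrix whose diagonal entries are at most 1, then $z(G)$ satisfies (1).*

*Proof.* It suffices to show that $Y=\bar dE-D\succeq0$. We may assume that $G\succeq0$ has unit diagonal. The active block of $Y$ is then $(\bar d-d^*)G+d^*I\succeq0$.

Distances between active entities are nonnegative, so the distance between an active and a passive entity is at most $n\bar d/(n-\nu)$. As $\nu\le n-\nu$, the common distance between passive entities is nonnegative. This number is the eigenvalue of $Y$ on zero-sum vectors supported on the passive entities. Also, $Y$ annihilates constant vectors. Every vector is a sum of a constant vector, such a zero-sum vector, and a vector supported on the active entities. The cross terms vanish, so $Y\succeq0$. □

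## 5 A lower bound on the gap

**Theorem 2** *There is an absolute constant $c>0$ with the following property. Let $r\le s$ be powers of two, and let $Q$ be a formulation for the $r\times s$ grid with $N\ge n$ constraints and $m\le cn/\log^{13}N$ additional variables. Then the gap of $Q$ is at least $cs/\log^{11}N$. This holds even if (1) is added to $Q$, and even for flows that equal 1 within one set of entities and 0 elsewhere.*

The idea is to form small clusters and weak correlations for as long as they noticeably shrink the set of admissible $y$. Because $m$ is small, this process stops while most entities are still unused. Lemma 2 then eliminates $y$ locally, and Lemma 3 allows us to collapse a large random set of unused entities.

*Proof.* Set

$$t=\lceil\log_2(4N)\rceil,\qquad p=c_0t^{-5},\qquad\eta=c_1t^{-6},\qquad\beta=200t,\qquad\varepsilon=1/s,$$

where $c_0,c_1$ are sufficiently small absolute constants, and let $q=p/(1-p)$. The constant $c$ is chosen last. We may assume that $s/t^{11}$ exceeds a large constant, since otherwise the claimed bound is at most 1. We use the notation of Section 4.

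*Step 1: choice of a pattern.* For each assignment, fix one point of $Q$ above it, and let $Q_0\subset Q$ be the convex hull of these points. Consider the polytope

$$K=\{(G,y):(z(G),y)\in Q_0\},$$

where matrices $G$ that agree off the diagonal are identified. By Lemma 4, its projection $\mathcal T$ contains all pattern matrices, and hence a neighborhood of $0$. On the affine hull of $K$, the entries of $G$ and some entries of $y$ form a coordinate system, and the other entries of $y$ are affine functions of them. We may thus assume that $K$ is full-dimensional.

For $G\in\mathcal T$, the point $(1-\varepsilon)G$ is interior to $\mathcal T$, so its fiber has nonempty interior. Let $\varphi(G)$ be the logarithm of the largest volume of an ellipsoid in that fiber. (If $m=0$, put $\varphi=0$.) This function is concave on a neighborhood of $\mathcal T$, and therefore continuous on $\mathcal T$. The fiber contains a translate of $\varepsilon K_0$, so $\varphi(G)\ge\varphi(0)-m\ln s$.

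Define the penalty of a pattern by

$$\Psi(\mathcal C,\Gamma)=\sum_{T\in\mathcal C}|T|+\operatorname{tr}\big(e^{\beta\Gamma}+e^{-\beta\Gamma}-2I\big).$$

The patterns form a compact set. From now on, let $(\mathcal C,\Gamma)$, with matrix $G$, minimize $\varphi+\eta\Psi$. Comparison with $(\emptyset,0)$ and the bound on $m$ give

$$\Psi(\mathcal C,\Gamma)\le(m\ln s)/\eta\le p\nu.\tag{11}$$

Put $W=e^{\beta\Gamma}+e^{-\beta\Gamma}$ and $R=W-2I\succeq\beta^2\Gamma^2$. By (11), $e^{\beta\|\Gamma\|}\le2+p\nu\le e^t$, so $\|\Gamma\|\le1/200$.

*Step 2: choice of unused entities.* Let $V$ be spanned by the eigenvectors of $R$ with eigenvalue greater than 1 and by the unit vectors $e_j$ of the entities in clusters. Let $\Pi$ be the orthogonal projector onto $V$. By (11), both $\operatorname{tr}\Pi$ and $\operatorname{tr}R$ are at most $p\nu$. Hence at least $\nu/2$ active entities $j$ satisfy

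$$\Pi_{jj}\le4p,\qquad R_{jj}\le4p.\tag{12}$$

None of them lies in a cluster. Form a set $A$ by keeping each of them independently with probability $pt$.

We use the matrix Chernoff bound [22, Theorem 1.1]. If independent positive semidefinite matrices of order $\nu$ have norm at most $a$, and the mean of their sum has norm at most $\mu$, then for $\theta\ge\mu$ the sum has norm at least $\theta$ with probability at most $\nu(e\mu/\theta)^{\theta/a}$.

Apply this to $\sum_{j\in A}\Pi e_je_j^\top\Pi$, whose norm is that of the submatrix $\Pi_{AA}$. For $a=4p$, $\mu=pt$, and $\theta=8pt$, the probability is at most $\nu(e/8)^{2t}\le1/4$. Using also Chebyshev's inequality, we can fix $A$ with

$$|A|\ge pt\nu/4,\qquad\|\Pi_{AA}\|\le8pt.$$

Let $L$ be the matrix of the columns of $I-\Pi$ indexed by $A$, multiplied on the right by $(I-\Pi_{AA})^{-1}$. We pad vectors and matrices indexed by $A$ with zeros. Then $L=I_A+M$, where $M$ vanishes in the rows of $A$, and $I+M^\top M=(I-\Pi_{AA})^{-1}$ on $A$. The range of $L$ lies in $V^\perp$. So $L$ vanishes in the rows of the clusters, and

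$$\|M\|^2\le16pt,\qquad\|L\|^2\le2,\qquad\|W^{1/2}L\|^2\le6.\tag{13}$$

*Step 3: perturbations of the pattern.* Let $B=\Gamma-qLL^\top$, so that $\|B\|\le1/100$. For a symmetric matrix $X$ indexed by $A$, with diagonal part $X^d$, define the linear map

$$\Delta(X)=L(X-qX^d)L^\top-X^dB-BX^d+X\circ B.$$

Take $u$, $S$, $X(u)$, and $\mathcal X$ as in Section 3, and put $v=Lu$ and $U=\operatorname{Diag}(u)$. Since $uu^\top=X(u)-qU+qI_A$, we have

$$\Gamma+\Delta(X(u))=vv^\top+(I-U)B(I-U)\qquad\text{off the diagonal}.\tag{14}$$

For $i\in S$, row $i$ of the right-hand side is $v^\top$, and $v_i=1$. For $i$ in a cluster, it is row $i$ of $\Gamma(I-U)$.

In Appendix B, we show that every $X\in\mathcal X$, with its set $T$ from (8), satisfies

$$\|W^{1/2}\Delta(X)\|_F\le8t,\qquad\beta\|\Delta(X)-J_T\|\le1.\tag{15}$$

Let $\kappa=8\beta t$. We claim that

$$\big(\mathcal C\cup\{T\},\ \Gamma+\Delta(X)-J_T\big)\quad\text{and}\quad\big(\mathcal C,\ \Gamma-\Delta(X)/\kappa\big)\tag{16}$$

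are patterns, where $T$ is omitted if it is empty. Averaging (14) over the event that defines $X$ proves (10) for the first pair. It also shows that $\Delta(X)$ satisfies the homogeneous conditions (10) for $\mathcal C$, which proves (10) for the second pair. By (15) and $W\succeq I$, both perturbations of $\Gamma$ have norm at most $1/\beta\le1/200$. This proves the claim. The matrices of these patterns are $G+\Delta(X)$ and $G+\Delta(-X/\kappa)$.

*Step 4: elimination of the additional variables.* We bound the change in penalty as in [2], using the Golden–Thompson inequality $\operatorname{tr}e^{Y+Y'}\le\operatorname{tr}(e^Ye^{Y'})$ for symmetric matrices [5]. Let $W'=e^{\beta\Gamma}-e^{-\beta\Gamma}$. If $\beta\|Y\|\le1$, then $e^{\pm\beta Y}\preceq I\pm\beta Y+\beta^2Y^2$. Replacing $\Gamma$ by $\Gamma+Y$ therefore increases the trace in $\Psi$ by at most

$$\beta\operatorname{tr}(W'Y)+\beta^2\|W^{1/2}Y\|_F^2.$$

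By (12), $1_T^\top W1_T\le2t+4pt^2\le3t$. Since $-W\preceq W'\preceq W$, we get $|\operatorname{tr}(W'J_T)|\le3t$ and $\|W^{1/2}J_T\|_F\le2t$. Put $\ell(X)=\beta\operatorname{tr}(W'\Delta(X))$. By (15), the patterns (16) increase $\Psi$ by at most $\ell(X)+Ct^4$ and $\ell(-X/\kappa)+1$, respectively.

Let $P$ be the convex hull of $\mathcal X\cup(-\mathcal X/\kappa)$. Then $G+\Delta(P)\subset\mathcal T$, and

$$\psi(X)=\varphi(G+\Delta(X))-\varphi(G)+\eta\ell(X)$$

is concave on $P$, with $\psi(0)=0$. The minimality in Step 1 gives $\psi\ge-C\eta t^4$ at the generating points of $P$, and hence on $P$. Since $-P/\kappa\subset P$, concavity also gives

$$\psi(X)\le-\kappa\,\psi(-X/\kappa)\le C\eta t^6.$$

For small $c_1$, the function $\psi$ thus varies by at most $1/300$.

Write $G_X=(1-\varepsilon)(G+\Delta(X))$. By Lemma 2 (or trivially, if $m=0$), there is an affine map $y$ with $(z(G_X),y(X))\in Q$ for all $X\in P$. Extend $y$ affinely to all symmetric matrices indexed by $A$.

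*Step 5: collapse of a large set.* The slack of each constraint of $Q$ at $(z(G_X),y(X))$ is an affine function of $X$ that is nonnegative on $\mathcal X$. Each of the following events has probability at least $3/4$.

* The point given by $X=X(u)$ belongs to $Q$. This follows from Lemma 3 and $N2^{-t}\le1/4$.
* The size $k=|S|$ is at least $p|A|/2\ge cn/t^{10}$. This follows from Chebyshev's inequality.
* We have $|v_j|\le1/2$ for all $j\notin A$. Indeed, (13) and the moment bound (19) below give $\mathbb E\max_j|(Mu)_j|\le C\nu^{1/t}t\|M\|\le1/8$.

Fix a $u$ for which all three occur, and let $(x,D)=z(G_{X(u)})$. By (14), distinct $i,j\in S$ satisfy

$$D_{ij}=d^*+\varepsilon(\bar d-d^*)\le t+1.$$

Put unit flows within $S$ and zero flows elsewhere. Our point costs at most $k^2(t+1)/2$, whereas (2) gives $OPT(f)\ge k^3/(48r)$. The ratio is at least $k/(24r(t+1))\ge cs/t^{11}$.

It remains to verify (1). Let $B_0$ be $B$ with its diagonal set to zero, let $Z$ be the set of active entities in no cluster, and put

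$$\Omega=B_0+\sum_{T\in\mathcal C}J_T+\tfrac12I_Z.$$

The rows of $\Omega$ within each cluster are equal. Keeping one representative per cluster leaves a matrix with diagonal entries at least $1/2$ and off-diagonal part of norm at most $1/50$. Hence $\Omega\succeq0$.

By (14), the positive semidefinite matrix $vv^\top+(I-U)\Omega(I-U)$ agrees with $G+\Delta(X(u))$ off the diagonal. Its diagonal entries are 1 on $S$ and on the clusters, $q^2+(1+q)^2/2\le1$ on $A\setminus S$, and at most $3/4$ elsewhere. Multiply it by $1-\varepsilon$ and apply Lemma 5. □

**Remark 1** The flows in Theorem 2 are the coefficient vectors of the rank inequalities of [14]. Thus no formulation covered by the theorem approximates all rank inequalities within a factor smaller than $cs/\log^{11}N$. Without additional variables, a gap of at most $s^{1-\alpha}$, for a fixed $\alpha>0$, requires $\exp(\Omega(s^{\alpha/11}))$ constraints.

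## 6 Eigenvector cuts

Theorem 2 shows that the matrix in (1) gives weak cuts in the worst case. We now show that other matrices give strong ones. For an entity $i$, define two matrices indexed by the other entities:

$$F^i_{jl}=\tfrac12(D_{ij}+D_{il}-D_{jl}),\qquad D^i=\operatorname{Diag}(D_{ij}:j\ne i).$$

Both are linear in $D$. Let $H=2(1+\frac12+\dots+\frac1s)$.

**Theorem 3** *For every entity $i$ and every integer $\tau\ge1$, all points of $\mathcal P$ satisfy*

$$F^i+\tau^2HD^i-\tfrac\tau4E\succeq0,\tag{17}$$

$$rHD^i-E\succeq0.\tag{18}$$

*Proof.* It suffices to consider an assignment. Let $w$ be a real vector indexed by the entities other than $i$, with sum $\sigma$. Number the rows so that $i$ is in row 0, and let $\sigma_k$ be the sum of $w$ over row $k$ (zero if there is no such row).

In each row, the numbers $1/D_{ij}$, $j\ne i$, sum to at most $H$. The Cauchy–Schwarz inequality, applied in each row, gives

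$$\sum_k\sigma_k^2\le H\,w^\top D^iw.$$

Since $\sigma^2\le r\sum_k\sigma_k^2$, this proves (18).

Consider the lines between consecutive rows and between consecutive columns. The entry $F^i_{jl}$ counts the lines that separate $i$ from both $j$ and $l$. Thus $w^\top F^iw$ is the sum, over all lines, of the squared total of $w$ beyond the line. With $\sigma_a^+=\sum_{k\ge a}\sigma_k$ and $\sigma_a^-=\sum_{k\le-a}\sigma_k$, it follows that

$$w^\top F^iw\ge\sum_{a\ge1}\big((\sigma_a^+)^2+(\sigma_a^-)^2\big).$$

For $1\le a\le\tau$, we have $\sigma=\sigma_a^++\sigma_a^-+\sum_{|k|<a}\sigma_k$, and the last sum has fewer than $2\tau$ terms. By the Cauchy–Schwarz inequality,

$$\sigma^2\le4\Big((\sigma_a^+)^2+(\sigma_a^-)^2+\tau\sum_k\sigma_k^2\Big).$$

Summing over $a=1,\dots,\tau$ proves (17). □

**Theorem 4** *Let $r\le s$ be powers of two. Consider the relaxation given by $D_{ij}\ge1$, the triangle inequalities, and (17) and (18) for all $i$ and $\tau=1,2,4,\dots,s$. Its gap is $O(\log^2n)$. If $r=s$, its gap is $O(\log^{3/2}n)$.*

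*Proof.* Let $D$ be feasible, and let $S$ be a set of $k+1\ge2$ entities with diameter $\delta$. Choose $i\in S$, and evaluate (17) and (18) at the vector $1_{S\setminus\{i\}}$. This gives

$$\delta(1+\tau^2H/k)\ge\tau/4,\qquad\delta\ge k/(rH).$$

If $k\ge H$, take the largest power of two $\tau$ with $\tau^2H\le k$. Then $\tau\le s$ and $\delta\ge\tau/8\ge\sqrt{k/H}/16$. If $k<H$, the same bound follows from $\delta\ge1$. Lemma 1 therefore applies with $\lambda=O(H)$. If $r=s$, then $\rho(|S|)\le2\sqrt{|S|}$, and it applies with $\lambda=O(\sqrt H)$. □

**Remark 2** These constraints are separated in the same way as the cuts of [14]. At the current solution, one computes the eigenvalues of $O(n\log n)$ matrices of order $n-1$. Each eigenvector with a negative eigenvalue gives a violated linear inequality in $D$. This is consistent with Theorem 2, because the cuts are drawn from an infinite family and their choice depends on the flows.

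## 7 Conclusion

On the grids considered, no polynomial family of flow-independent valid inequalities improves the worst-case gap of the distance formulation by more than a polylogarithmic factor over the trivial bound. This remains so with the constraint (1) and with almost $n$ additional variables. Slightly more than $n$ additional variables give a polylogarithmic gap, and so do the eigenvector cuts of Section 6 with none.

These results are asymptotic, and we have not optimized the powers of the logarithm. They do not predict the bounds on benchmark instances, and we have not tested the new cuts numerically. It also remains open whether matrix inequalities of polynomial size in the distance variables alone can attain gap $O(\log n)$.

## A Proof of Lemma 3

We derive the norm bound in (8) from (9). For a random variable $Y$, write $\|Y\|_t=(\mathbb E|Y|^t)^{1/t}$. The $u_j$ are independent and centered, with $|u_j|\le1$ and variance $q\le2p$. Bernstein's inequality in moment form [6, Chapter 2] states that, for every real vector $a$,

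$$\Big\|\sum_ja_ju_j\Big\|_t\le C\big(\sqrt{tp}\,|a|+t\max_j|a_j|\big)\le Ct|a|.\tag{19}$$

If $Y$ depends only on the coordinates outside $T$, then (9) and Hölder's inequality give $\mathbb E[Y\mid\mathcal B]\le2\|Y\|_t$. Also, $\mathbb E[\,|u_j|\mid\mathcal B]\le4p$ for $j\notin T$. So $|X_{ij}|\le4p$ unless both indices are in $T$, in which case $X_{ij}=1$.

Let $\mu=(X_{jj})_{j\notin T}$. Then

$$|\mu|^2=\mathbb E\Big[\sum_{j\notin T}\mu_ju_j\Bigm|\mathcal B\Big]\le C\big(\sqrt{tp}\,|\mu|+tp\big),$$

so $|\mu|\le C\sqrt{tp}$. Note that $X_{ij}=\mu_j$ for $i\in T$ and $j\notin T$.

A random bipartition shows that $A\setminus T$ splits into $A_1$ and $A_2$ with

$$w^2:=\sum_{i\in A_1,\,j\in A_2}X_{ij}^2\ \ge\ \frac14\sum_{i,j\notin T,\ i\ne j}X_{ij}^2.$$

For $i\in A_1$, let $h_i=\sum_{j\in A_2}X_{ij}u_j$. By (19), Minkowski's inequality, and $|A|^{1/t}\le2$,

$$\big\|\,|h|\,\big\|_t\le\Big(\sum_i\|h_i\|_t^2\Big)^{1/2}\le Ctw,\qquad\big\|\max_i|h_i|\big\|_t\le C\big(\sqrt{tp}\,w+tp\big).$$

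Now apply (19) conditionally on the coordinates in $A_2$:

$$w^2=\mathbb E\Big[\sum_{i\in A_1}h_iu_i\Bigm|\mathcal B\Big]\le2\Big\|\sum_{i\in A_1}h_iu_i\Big\|_t\le C\big(t^{3/2}\sqrt p\,w+t^2p\big).$$

Thus $w\le Ct^{3/2}\sqrt p$, and

$$\|X-J_T\|_F^2\le(2t+1)|\mu|^2+4w^2\le C_1^2t^3p$$

for an absolute constant $C_1$. □

## B Proof of Theorem 2

We prove (15). Let $X$ be any symmetric matrix indexed by $A$. We bound the four terms of $W^{1/2}\Delta(X)$ in Frobenius norm, using $|W^{1/2}e_j|^2=W_{jj}\le3$ for $j\in A$.

* By (13), the first term is at most $\sqrt{12}\,\|X\|_F$.
* The second is at most $\|W^{1/2}X^d\|_F\|B\|\le\sqrt3\,\|B\|\,\|X\|_F$.
* The third is at most $\max_{j\in A}|W^{1/2}Be_j|\,\|X\|_F$. Since $W$ commutes with $\Gamma$, the maximum is at most $\sqrt3\,\|\Gamma\|+\sqrt{12}\,q$.
* Column $j$ of the fourth is $\sum_{i\in A}X_{ij}B_{ij}W^{1/2}e_i$. Its length is at most $\sqrt3\,|Xe_j|\,|Be_j|$, so this term is at most $\sqrt3\,\|B\|\,\|X\|_F$.

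Adding these bounds gives

$$\|\Delta(X)\|\le\|W^{1/2}\Delta(X)\|_F\le4\|X\|_F.\tag{20}$$

For $X\in\mathcal X$, (8) gives $\|X\|_F\le2t$. This proves the first part of (15).

For the second part, write

$$\Delta(X)-J_T=\Delta(X-J_T)+(LJ_TL^\top-J_T)-qLI_TL^\top-I_TB-BI_T+I_TBI_T.$$

By (8) and (20), the first term has norm at most $4C_1t^{3/2}\sqrt p$. By (13), the second has norm at most $3t\|M\|\le12t^{3/2}\sqrt p$, and the third has norm at most $2q$. Finally, $\beta^2|\Gamma e_j|^2\le R_{jj}\le4p$ for $j\in A$. Each of the last three terms therefore has norm at most $\|BI_T\|\le2\sqrt{pt}/\beta+2q$. Altogether,

$$\beta\|\Delta(X)-J_T\|\le Ct^{5/2}\sqrt p=C\sqrt{c_0}\le1$$

for sufficiently small $c_0$. □
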